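# Keyless authentication at capacity with a fixed number of coin flips, and a cap-set converse for the modulo adder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice sends a message to Bob over a discrete memoryless multiple access channel that she shares with Eve, who knows the code and the message. There is no key, and Eve's only uncertainty about the codeword is Alice's private randomness. We ask how much of it is needed. On every finite channel that is not overwritable, $O(\log(1/\epsilon))$ coin flips keep the forgery probability asymptotically at most $\epsilon$, at every rate below the Shannon capacity. The constant depends only on the channel, and not on the block length or the gap to capacity. If Eve can rewrite any codeword that she knows, then $\log(1/\epsilon)$ flips are necessary for any positive rate. For the noiseless adder modulo a prime $p$ we find the whole trade-off. With $K\ge2$ equally likely seeds, the capacity is $0$ for $\epsilon<1/K$, $\log\theta_p$ for $1/K\le\epsilon<2/K$, and $\log p$ for $2/K\le\epsilon<1$. Here $\theta_p<p$ is the base of the exponential in the cap-set bound.

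## I. Introduction

This paper concerns authentication without a shared key when the adversary transmits at the same time as the sender. Eve knows the code and the message, and Bob must either recover the message or declare an intrusion. Alice may flip private coins so that Eve is unsure of the codeword. We want to know how many coins she needs in order to communicate at capacity.

Graves, Yu and Spasojevic introduced this model in [1]. Their encoder passes a codeword through an auxiliary channel $P_{X|U}$, and they give an example in which this randomization raises their inner bound from zero to capacity. The amount of randomness it uses is linear in the block length.

The question of rate has since been settled. Kosut and Kliewer [2] considered an adversary who does not know the message. They showed that the capacity is zero if the channel is *overwritable*, and otherwise equals the capacity $C$ without an adversary. Sangwan et al. [3] reached $C$ in the model of [1] by following the message with a short random tag. Bakshi et al. [4] treated adversaries with a noisy view of the codeword, and also gave channels on which a stochastic encoder is necessary. Randomness can be reduced by sampling from a random code, as Ahlswede [5] and Boche and Nötzel [6] did for arbitrarily varying channels. The sample size then grows with the block length, or as the rate approaches capacity.

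For tags this growth cannot be avoided. Suppose that Bob decodes the message from a word that depends only on the message, and checks it against $t$ further symbols that also depend on one of $K$ seeds. If Eve can rewrite a word that she knows, then no two messages may have the same $K$ tags. There are therefore at most $|\mathcal X|^{Kt}$ messages. With $K$ fixed, the tag takes up a fixed fraction of the block.

On the modulo adder, our codes are the strong algebraic manipulation detection (AMD) codes of Cramer et al. [7]. Cramer, Padró and Xing [8] studied their redundancy at constant error, with the number of seeds allowed to grow. Paterson and Stinson [9] called such a code *G-optimal* if Eve can do no better than guess the seed, and characterized these codes as difference families.

We show that a fixed number of coins suffices at capacity, on every channel that is not overwritable. For the noiseless adder we determine exactly how far the number can be reduced. In particular, we find the largest rate of a G-optimal code over $\mathbb F_p^n$ with a fixed number of seeds.

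Our codes have no tag. The codewords for different seeds take turns carrying new data and checking one another. The check uses Behrend's sphere argument [10]. Different checks are combined by the forward and backward chaining of Gargano, Körner and Vaccaro [11], which we adapt from graphs to sets of decoders.

## II. Notation

Logarithms are to base 2, and $[t]=\{1,\dots,t\}$. Alphabets are finite and written in script. The type of a word is its empirical distribution. The joint type of several words of equal length is the empirical distribution of the tuples of letters found at each position. Distances between distributions are in $\ell_1$. Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$ of integer vectors are taken over the reals.

## III. Channel Model

Alice and Eve have inputs $x\in\mathcal X$ and $v\in\mathcal V$, and Bob receives $y\in\mathcal Y$ through the memoryless channel $W(y|x,v)$. Eve is silent when she sends $\emptyset\in\mathcal V$. Write $W_0(y|x)=W(y|x,\emptyset)$, and let $C$ be the Shannon capacity of $W_0$.

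Alice has a message $m\in[M]$ and a private *seed*, uniform on $[K]$. She transmits $f(m,k)\in\mathcal X^n$ when the seed is $k$. Thus $\kappa$ coin flips give $K=2^\kappa$. Eve chooses $v^n$ knowing $m$ and the code, but not the seed. Bob, who does not know the seed either, applies $\varphi:\mathcal Y^n\to[M]\cup\{!\}$, where $!$ declares an intrusion.

## IV. Theorems and Definitions

**Definition 1.** The error and forgery probabilities of a code are
$$\epsilon_1=\max_m\Pr\{\varphi(Y^n)\ne m\mid m,\emptyset^n\},\qquad
\epsilon_2=\max_{m,v^n}\Pr\{\varphi(Y^n)\notin\{m,!\}\mid m,v^n\}.$$
For $0\le\epsilon<1$, let $C(K,\epsilon)$ be the supremum of the rates $R$ for which there are codes with $K$ seeds, for all large $n$, such that $M\ge2^{nR}$, $\epsilon_1\to0$ and $\limsup\epsilon_2\le\epsilon$.

Shannon's converse gives $C(K,\epsilon)\le C$. Two channel conditions involve the equation
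$$\sum_v\mu(v)W(\cdot|x,v)=W_0(\cdot|x'),\tag{1}$$
where $\mu$ is a distribution on $\mathcal V$. The channel is *overwritable* [2] if for every $x'$ a single $\mu$ solves (1) for all $x$. In that case Eve can impose any message she likes, however much randomness Alice has. The channel is *I-overwritable* [4] if (1) has a solution for every pair $(x,x')$. In that case Eve can rewrite any codeword that she knows.

**Theorem 2.**

(a) If $W$ is not overwritable, there is a constant $c(W)$ with the following property. For every $\epsilon\in(0,1/2]$ there is an integer $\kappa\le c(W)\log(1/\epsilon)$ such that $C(2^\kappa,\epsilon)=C$.

(b) If $W$ is I-overwritable, then $C(K,\epsilon)=0$ whenever $\epsilon<1/K$.

By a diagonal argument, part (a) also gives $\epsilon_1,\epsilon_2\to0$ at capacity with any number of coins that tends to infinity, however slowly.

Consider the example of [1]. There $W_0$ is a binary symmetric channel with crossover probability $0.1$. When Eve sends $v\in\{0,1\}$, she flips Alice's input if $v=x$, and otherwise produces a third output symbol. This channel is I-overwritable but not overwritable. Hence $\Theta(\log(1/\epsilon))$ coins are necessary and sufficient to reach its capacity.

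Next consider the *adder* $Y=X+V$ over $\mathbb F_p$, with $p$ prime and $\emptyset=0$. Put
$$\theta_p=\min_{t>0}\,(1+t+\dots+t^{p-1})\,t^{-(p-1)/3}<p .$$

**Theorem 3.** For the adder and every $K\ge2$,
$$C(K,\epsilon)=\begin{cases}0,&\epsilon<1/K,\\ \log\theta_p,&1/K\le\epsilon<2/K,\\ \log p,&2/K\le\epsilon<1.\end{cases}$$

On the binary adder, one coin and $\epsilon=1/2$ give capacity exactly $\log3-2/3\approx0.918$. Two coins and $\epsilon=1/2$ give capacity $1$.

The codes for Theorem 3 have $\epsilon_1=0$, and $\epsilon_2$ is at most $1/K$ or $2/K$, respectively, at finite length. So for each fixed $K\ge2$, the largest G-optimal strong AMD code in $\mathbb F_p^n$ with $K$ encodings per message has $\theta_p^{\,n+o(n)}$ messages.

The proofs use two published results.

**Fact A** ([12], building on [13], [14]; lower bound in [15], [16], [17]). A list of triples $(a_m,b_m,c_m)$ in $\mathbb F_p^n$ is *tri-colored sum-free* if $a_{m'}+b_{m''}+c_m=0$ holds exactly when $m=m'=m''$. The longest such list has length at most $3\theta_p^n$ and at least $\theta_p^{\,n-o(n)}$.

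**Fact B** ([18, Theorem 1]). Take $\ell$ independent copies of finite random variables $(U_1,\dots,U_t,Z)$. Map each $U_i^\ell$ to one of $2^{\ell R_i}$ bins, using independent uniformly random maps. Suppose that $\sum_{i\in\mathcal S}R_i<H(U_{\mathcal S}|Z)$ for every nonempty $\mathcal S\subseteq[t]$. Then the joint law of the bin indices and $Z^\ell$ approaches the law in which the indices are jointly uniform and independent of $Z^\ell$. The convergence is in expected distance over the maps.

Our bin counts will be powers of two, so Fact B also applies with fewer bins: discard bits of the index.

## V. Converse

*Proof of Theorem 2(b).* Fix messages $m\ne m'$. Using (1) at each position, Eve draws $v^n$ so that the input $f(m,1)$ produces the output law $W_0^n(\cdot|f(m',1))$. If the message is $m$ and the seed is $1$, Bob then outputs $m'$ with probability at least $1-K\epsilon_1$. Some fixed $v^n$ does at least as well, so $\epsilon_2\ge1/K-\epsilon_1$. ∎

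*Converse for Theorem 3.* The adder is I-overwritable, which gives the first case. The third is Shannon's converse.

Suppose $\epsilon<2/K$. For large $n$ we have $\epsilon_2<2/K$ and $\epsilon_1<1/K$. Since the channel is deterministic, every codeword is then decoded correctly. Put $a_m=f(m,1)$ and $b_m=f(m,2)$. We claim that the triples $(a_m,-b_m,b_m-a_m)$ are tri-colored sum-free.

Suppose that $a_{m'}-b_{m''}+b_m-a_m=0$, and put
$$\Delta=a_{m'}-a_m=b_{m''}-b_m .$$
If $\Delta\ne0$, then $m'\ne m$ and $m''\ne m$. By sending $\Delta$ against $m$, Eve would succeed for both seeds $1$ and $2$, contrary to $\epsilon_2<2/K$. So $\Delta=0$, and correct decoding gives $m=m'=m''$. Fact A now gives $M\le3\theta_p^n$. ∎

## VI. Achievability

We first build codes in which Bob is told the seed. A short header will later carry it to him.

### A. Rigid sets of seeds

A *tampering* is a map $F(x^n)=(F_1(x_1),\dots,F_n(x_n))$ with $F_t:\mathcal X\to\mathcal Y$. For the adder, the term will mean only a shift $x^n\mapsto x^n+\Delta$.

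Given $v^n$, draw the values $F_t(x)$ independently from $W(\cdot|x,v_t)$. Then $F(x^n)$ has the correct output law for every $x^n$. Eve's success probability is therefore the expected fraction of seeds for which $F$ produces a wrong message.

A *family* on a seed set $\mathcal K$ has an encoder $f_k:[M]\to\mathcal X^n$ for each $k\in\mathcal K$. It has a decoder $\varphi_k:\mathcal Y^n\to[M]\cup\{!\}$ for some of the seeds, which we call *served*. Its *error* is the largest error probability over $W_0^n$, over all messages and served seeds. A decoder *accepts* if it does not output $!$.

A set $J$ of served seeds is *rigid* if, for every $m$ and every tampering $F$,
$$\varphi_k(F(f_k(m)))\ne\;!\ \text{ for all }k\in J\quad\Longrightarrow\quad\varphi_k(F(f_k(m)))=m\ \text{ for all }k\in J .$$
So the set of seeds that $F$ forges never contains a rigid set.

A sequence of families on a fixed $\mathcal K$ is *good at rate $R$* if:

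- its lengths $n$ tend to infinity, with consecutive ratios tending to 1;
- $\liminf\frac1n\log M\ge R$;
- its error decays faster than every power of $n$.

Padding extends such a sequence to all large lengths without loss of rate.

**Lemma 4 (merging).** Take finitely many sequences on $\mathcal K$, good at rate $R$ and with the same lengths. Assume one of the following.

(i) At each length, all tuples $(f_k(m))_{k\in\mathcal K}$ in all the families have the same joint type.

(ii) The channel is the adder.

Then there is one sequence, good at rate $R$, that serves every seed served by any of them. Every set that is rigid in one of them is rigid in it. If all their errors are zero, so is its error.

*Proof.* In case (i), let $\Gamma$ be the group of permutations of the $n$ positions. In case (ii), let $\Gamma=(\mathbb F_p^n)^{\mathcal K}$, acting by a separate shift for each seed. In both cases:

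- $\log|\Gamma|=O(n\log n)$, and $\Gamma$ can carry any codeword tuple to any other;
- $\Gamma$ acts on inputs and outputs and preserves $W_0^n$;
- for $\gamma\in\Gamma$ and a tampering $F$, the map $\gamma^{-1}F\gamma$ is a tampering, and it is the same for all seeds.

Take two families, with codeword tuples $f(m)$ and $f'(m)$. Discard messages so that both have $M$ of them. Choose $\pi_m\in\Gamma$ with $\pi_mf'(m)=f(m)$. For a vector $(m_1,\dots,m_n)$, let $\gamma_0$ be the identity and $\gamma_i=\gamma_{i-1}\pi_{m_i}$. In block $i$, send
$$\gamma_{i-1}f(m_i)=\gamma_if'(m_i).$$
Keep as messages the vectors with the most common value of $\gamma_n$. There are at least $M^n/|\Gamma|$ of them, and the length is $n^2$.

A seed served by the first family decodes forward. It undoes its estimate of $\gamma_{i-1}$, decodes $m_i$ and computes $\gamma_i$. A seed served by the second family decodes backward in the same way, starting from the fixed $\gamma_n$. A seed served by both runs both passes. It rejects if a pass rejects, if its passes disagree, or if the result is not a kept vector. The error grows by a factor of at most $2n$.

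Let $J$ be rigid in the first family, and suppose that all its seeds accept. If they all hold the correct $\gamma_{i-1}$, then in block $i$ they apply their old decoders to a common tampering of $f(m_i)$. By rigidity they all obtain $m_i$, and hence $\gamma_i$. Induction shows that $J$ remains rigid. Backward induction handles the second family.

For more than two families, repeat some of them to make their number a power of two, and merge in pairs, round by round. The lengths stay equal, and in case (i) so do the joint types. The number of rounds is fixed, so the result is good at rate $R$. ∎

### B. The adder

**A rigid pair.** Take a tri-colored sum-free list. Set $f_1(m)=a_m$ and $f_2(m)=-b_m$. Both maps are injective, and each decoder accepts only its own codewords.

If $a_m+\Delta=a_{m'}$ and $-b_m+\Delta=-b_{m''}$, then $a_{m'}+b_{m''}+c_m=0$. Hence $m'=m''=m$. By Fact A, this is a rigid pair at rate $\log\theta_p$.

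**A rigid triple.** Let $q=p^t$, and identify $\mathbb F_p^t$ with the integers $\{0,\dots,q-1\}$ in any way. A block consists of $L$ such digits. The data are vectors
$$u_1,\dots,u_B\in\{0,\dots,\lceil q/2\rceil-1\}^L,$$
and $u_i=0$ for all other $i$. In block $i\in[B+2]$, seed $k\in\{0,1,2\}$ sends
$$\begin{cases}u_i,&i\equiv k\pmod 3,\\ u_{i-1}+u_{i-2},&\text{otherwise},\end{cases}$$
where the addition is over the integers.

For $i\equiv k$, the blocks $i,i+1,i+2$ of seed $k$ contain $u_i$, $u_i+u_{i-1}$ and $u_{i+1}+u_i$. So each of the three codewords determines all the data.

For each seed, form the Gram matrix of its $B+2$ blocks. Keep as messages the data that give the most common triple of Gram matrices. Each decoder accepts only its own kept codewords. There are at least
$$(q/2)^{LB}\,(Lq^2+1)^{-3(B+2)^2}$$
messages. As $L\to\infty$, the rate is at least $\frac B{B+2}(\log p-1/t)$, which can be made arbitrarily close to $\log p$.

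Suppose that all three seeds accept a shift $\Delta\ne0$. Let $i$ be the first block in which $\Delta$ is nonzero. The seeds congruent to $i-1$ and $i-2$ both sent $w=u_{i-1}+u_{i-2}$ in that block, so both receive the same $\hat w\ne w$. Their earlier blocks are unchanged, and so are their Gram matrices. Therefore
$$\langle\hat w,u_{i-1}\rangle=\langle w,u_{i-1}\rangle,\qquad\langle\hat w,u_{i-2}\rangle=\langle w,u_{i-2}\rangle,\qquad\|\hat w\|^2=\|w\|^2 .$$
Adding the first two equations gives $\langle\hat w,w\rangle=\|w\|^2$. Then $\|\hat w-w\|^2=0$, a contradiction. So the triple is rigid.

*Achievability for Theorem 3.* Let $\lambda=1$ in the second case and $\lambda=2$ in the third, where necessarily $K\ge3$. For each set of $\lambda+1$ seeds, use the corresponding construction above, and give the other seeds arbitrary encoders. Lemma 4 yields a family in which every set of $\lambda+1$ seeds is rigid.

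As a header, seed $k$ sends the $k$th unit vector of $\mathbb F_p^K$. Bob rejects unless he receives a unit vector, and otherwise applies the decoder that it names.

If Eve leaves the header alone, she forges at most $\lambda$ seeds. If she shifts it and $p$ is odd, at most one seed still has a valid header.

If she shifts it and $p=2$, at most two seeds $k,k'$ have valid headers, and their headers are exchanged. This already suffices for $\lambda=2$. For $\lambda=1$, let $\Delta$ be the shift on the rest of the word, and put $\Delta'=\Delta+f_k(m)+f_{k'}(m)$. Bob's outputs for the two seeds are
$$\varphi_{k'}(f_{k'}(m)+\Delta')\quad\text{and}\quad\varphi_k(f_k(m)+\Delta').$$
The pair is rigid, so they cannot both be wrong messages. In all cases $\epsilon_2\le\lambda/K$. ∎

### C. Construction for a general channel

Assume $C>0$, since Theorem 2(a) is otherwise trivial. Let $P$ achieve the capacity of $W_0$. Let $Q$ be its output distribution, and put $H=H(P)$. Fix $r\ge2$ such that
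$$\beta:=\frac{|\mathcal X|\log(r+1)}r\le\frac C{12}.$$
The number $r$ depends only on the channel. It will not change as the rate approaches $C$.

Let $\mathcal J=\{0,1\}\times[r]\times[3]$ be a set of $6r$ seeds, which we call *roles*. Let $\mathcal N$ be the set of tuples $\nu=(\tau,\pi_1,\pi_2,\pi_3)$, where $\tau\in\{0,1\}$ and the $\pi_b$ are permutations of $[r]$. Define
$$\lambda_\nu(\tau',a,b)=\begin{cases}a,&\tau'=\tau,\\ \pi_b(a),&\tau'\ne\tau.\end{cases}$$
Let $\Sigma$ be the law of $(G(\lambda_\nu(j)))_{j\in\mathcal J}$, where $\nu$ is uniform and $G(1),\dots,G(r)$ are independent with law $P$.

**Proposition 5.** For every $R<C$ there is a sequence of families on $\mathcal J$, good at rate $R$, in which $\mathcal J$ is rigid. The joint types of its codeword tuples converge to $\Sigma$, uniformly in the message.

The proof occupies this subsection and the next three.

**One block.** With $G$ and the $\pi_b$ random as above, put $U_{a,0}=G(a)$ and $U_{a,b}=G(\pi_b(a))$ for $b\in[3]$. A *block* consists of $\ell$ independent copies of this array. It gives $4r$ words $u_{a,b}\in\mathcal X^\ell$. Those in column $0$ are *check words*, and the others are *fresh words*.

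Let $Z$ be the type of $(G(1),\dots,G(r))$, so that $H(Z)\le r\beta$. Given $Z$, the four columns are independent, and each is uniform on a type class. Each column is thus exchangeable, with conditional entropy $rH-H(Z)\ge r(H-\beta)$. By Han's inequality, any $t$ entries of the array have entropy at least $t(H-\beta)$. So for a set $\mathcal S$ of $t\ge1$ entries and any entry $e\notin\mathcal S$,
$$H(U_{\mathcal S}|U_e)\ge(t+1)(H-\beta)-H\ge t(H-C/6).\tag{2}$$

**Bins.** Take $\xi>0$ so small that $\delta=(2r+2)\xi$ satisfies $\delta<C/6$ and $C-3\delta>R$. Put $\sigma=H-C+\delta$. Let $q$ be a large power of two, and let $L=\lceil2C\ell/(3\log q)\rceil$. Choose independent uniformly random maps
$$s_{a,b}:\mathcal X^\ell\to[2^{\lceil\ell\sigma\rceil}]\quad(0\le b\le3),\qquad h_{a,b}:\mathcal X^\ell\to\{0,\dots,q-1\}^L\quad(1\le b\le3).$$
We call $s_{a,b}(u_{a,b})$ the *syndrome* of the word, and $h_{a,b}(u_{a,b})$ its *hash*.

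Each word is binned at asymptotic rate at most $\sigma+2C/3<H-C/6$. By (2) and Fact B, the following holds on average over the maps.

**(U)** For each word of a block, the syndromes and hashes of the other $4r-1$ words are, up to distance $o(1)$, jointly uniform and independent of that word.

**Inner decoders.** Let
$$\imath(x;y)=\sum_{t=1}^\ell\log\frac{W_0(y_t|x_t)}{Q(y_t)},$$
with the value $-\infty$ if some numerator is zero. Let $\mathcal T$ be the set of words with $|\log P^\ell(x)+\ell H|\le\ell\xi$. For a given map $s_{a,b}$ and a given syndrome, consider the words of $\mathcal T$ that have this syndrome. The inner decoder outputs such a word $x$ if
$$|\imath(x;y)-\ell C|\le\ell\xi,\qquad\imath(x';y)<\ell(C-2r\xi)\ \text{ for every other such word }x'.\tag{3}$$
At most one word qualifies. If none does, the decoder rejects.

### D. Reliability under no attack

If $Q^\ell(y)>0$, then $\sum_xP^\ell(x)2^{\imath(x;y)}=1$. So at most
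$$2^{\ell(H+\xi)-\ell(C-2r\xi)}=2^{\ell(\sigma-\xi)}$$
words $x'\in\mathcal T$ have $\imath(x';y)\ge\ell(C-2r\xi)$. Each of them shares the syndrome of a given different word with probability at most $2^{-\ell\sigma}$. Together with Hoeffding's inequality, this shows that the inner error probability is exponentially small, averaged over the maps and over $x\sim P^\ell$.

Call a word of $\mathcal T$ *usable* for the entry $(a,b)$ if its inner error probability is at most $2^{-\sqrt\ell}$. By Markov's inequality, we can fix the maps so that (U) holds and all words of a block are usable with probability $1-o(1)$. From now on, the inner decoders also reject any output that is not usable.

For one syndrome, the decoding sets of the usable words are disjoint. By (3), each has $Q^\ell$-measure at least $\frac12\,2^{-\ell(C+\xi)}$. So for large $\ell$ there are at most $2^{\ell(C+\xi)+1}\le q^{2L}$ such words. We can therefore give the check words of row $a$ *labels*
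$$\Lambda_a(x)\in\{0,\dots,q-1\}^{2L}$$
that are distinct among usable words with the same syndrome. Other words get label $0$.

### E. Detection

Take a large even number $B$ of independent blocks, with words $u^i_{a,b}$ for $i\in[B]$. In block $i$, role $j=(\tau,a,b)$ sends the check word $u^i_{a,0}$ if $\tau\equiv i\pmod2$. Otherwise it sends the fresh word $u^i_{a,b}$. Its whole transmission $X_j$ has law $P^{B\ell}$.

Writing $h^i_{a,b}=h_{a,b}(u^i_{a,b})$, define vectors in $\mathbb Z^{2L}$ by
$$g^i_{a,1}=(h^i_{a,1},0),\qquad g^i_{a,2}=(0,h^i_{a,2}),\qquad g^i_{a,3}=(h^i_{a,3},h^i_{a,3}),\qquad g^0_{a,b}=0,$$
$$w^i_a=\Lambda_a(u^i_{a,0}),\qquad D^i_a=w^i_a-\sum_{b=1}^3g^{i-1}_{a,b}.$$
The *profile* $T$ of an outcome consists of all syndromes, all vectors $D^i_a$, and all the integers
$$\|w^i_a\|^2,\qquad\langle w^i_a,D^i_a\rangle,\qquad\langle w^i_a,g^{i-1}_{a,b}\rangle.\tag{4}$$

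Call an outcome of positive probability *regular* if all its words are usable and the joint type of $(X_j)_{j\in\mathcal J}$ is within $\ell^{-1/3}$ of $\Sigma$. Since $B$ is even, the expected joint type is $\Sigma$. So outcomes are regular with probability $1-o(1)$.

A *matching* is a collection of regular outcomes with a common profile such that, for each $j$, their words $X_j$ are all different. We use the outcomes of a matching as the messages of a family.

Role $(\tau,a,b)$ decodes each block using the syndrome in the profile. For each $i\equiv\tau\pmod 2$, it computes estimates of $w^i_a$ and $g^{i-1}_{a,b}$ from its decoded words, and verifies the three values in (4). It rejects if an inner decoder rejects, if a verification fails, or if the decoded sequence is not one of its codewords. The error is at most $B2^{-\sqrt\ell}$.

We claim that $\mathcal J$ is rigid. Suppose that all roles accept under a tampering. Assume inductively that they decode all blocks before $i$ correctly, and let $F$ be the tampering on block $i$.

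*The check words are correct.* The three roles that sent $u^i_{a,0}$ receive the same output and use the same inner decoder. They therefore obtain the same usable word, with some label $\hat w$. Put $w=w^i_a$. Their verifications give
$$\langle\hat w,g^{i-1}_{a,b}\rangle=\langle w,g^{i-1}_{a,b}\rangle\ \ (b\in[3]),\qquad\langle\hat w,D^i_a\rangle=\langle w,D^i_a\rangle,\qquad\|\hat w\|^2=\|w\|^2 .$$
Adding the four linear equations gives $\langle\hat w,w\rangle=\|w\|^2$, so $\hat w=w$. The label and the syndrome determine the word.

*The fresh words are correct.* Fix $b\in[3]$. At each position, column $b$ is a permutation of column $0$, and $F$ acts letter by letter. Hence
$$\sum_{a=1}^r\imath\big(u^i_{a,b};F(u^i_{a,b})\big)=\sum_{a=1}^r\imath\big(u^i_{a,0};F(u^i_{a,0})\big)\ge r\ell(C-\xi).\tag{5}$$
The inequality holds because the check words were decoded correctly.

Every word in column $b$ was accepted. By (3), its term on the left is at most $\ell(C+\xi)$, and is below $\ell(C-2r\xi)$ if it was decoded wrongly. One wrong word would make the left side less than $r\ell C-(r+1)\ell\xi$, contradicting (5). This completes the induction.

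### F. Rate

It remains to find a matching of size $M=\lceil2^{B\ell(C-3\delta)}\rceil$. The point is that, apart from a role's own syndromes, the profile reveals little about that role's word.

Fix $j$ and split the profile as $T=(T',T'')$. The part $T'$ consists of the syndromes of the words that $j$ does not send, and the residues $D^i_a\bmod q$ for $i\ge2$. The part $T''$ consists of:

- the $B$ syndromes of the words that $j$ sends;
- the vectors $D^1_a$;
- the quotients $\lfloor D^i_a/q\rfloor\in\{-2,-1,0\}^{2L}$ for $i\ge2$;
- the integers (4).

The logarithm of the number of values of $T''$ is at most
$$B\ell\sigma+2rL\log q+2rBL\log3+O(\log\ell).$$
Fix $B$ and $q$ large enough that this is at most $B\ell(\sigma+\delta)$ for all large $\ell$.

We claim that $T'$ is asymptotically independent of $X_j$. Let $T'_i$ consist of the syndromes in $T'$ from block $i$, together with the residues $D^{i+1}_a\bmod q$ if $i<B$. Then $T'_{i+1},\dots,T'_B$ are functions of the blocks after $i$. Condition on those blocks and on $X_j$. Because the blocks are independent, (U) applies to block $i$.

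In each row, at least two of the three fresh words are not sent by $j$. If their hashes are independent and uniform, the sum of their two vectors $g^i_{a,b}$ is uniform modulo $q$. So $T'_i$ is uniform given the conditioning, up to average distance $o(1)$. Applying this for $i=B,B-1,\dots,1$ proves the claim.

Now suppose that every matching has fewer than $M$ members. For each profile $t$, choose a maximal matching with that profile, and let $E_j(t)$ be its set of words $X_j$. By maximality, every regular outcome has $X_j\in E_j(T)$ for some $j$.

However, for each $j$ and $t'$, the set $\bigcup_{t''}E_j(t',t'')$ has at most
$$M\,2^{B\ell(\sigma+\delta)}\le2^{B\ell(H-\delta)+1}$$
elements. Sets of this size have $P^{B\ell}$-measure $o(1)$, uniformly. Asymptotic independence now gives $\Pr\{X_j\in E_j(T)\}\to0$ for each of the $6r$ roles. This contradicts the fact that most outcomes are regular, and proves Proposition 5. ∎

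### G. Placing a rigid set in every dense set of seeds

Let $N=|\mathcal N|=2(r!)^3$. For an integer $A\ge r$, take the seed set $\mathcal K=[A]^{\mathcal N}$. Define a law $\Pi$ on $\mathcal X^{\mathcal K}$ as follows. Draw $\nu$ uniformly and $G(1),\dots,G(A)$ independently from $P$, and give seed $k$ the letter $G(k_\nu)$.

For injections $\phi_\nu:[r]\to[A]$, one for each $\nu$, place role $j$ at the seed
$$\big(\phi_\nu(\lambda_\nu(j))\big)_{\nu\in\mathcal N}.$$
Any two roles are separated by some $\lambda_\nu$, so this gives a set $J_\phi$ of $6r$ distinct seeds. The marginal of $\Pi$ on $J_\phi$ is $\Sigma$, and every seed lies in some $J_\phi$.

For each $\phi$, put the family of Proposition 5 on $J_\phi$. Fill in words for the other seeds so that every joint type is within $o(1)$ of $\Pi$. To do so, divide the positions that carry each pattern on $J_\phi$ according to the conditional law under $\Pi$, with rounding.

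Let $\zeta_n\to0$ bound all the deviations from $\Pi$. Append $o(n)$ positions, which the decoders ignore, so that each $z\in\mathcal X^{\mathcal K}$ occurs exactly $\lceil n(\Pi(z)+\zeta_n)\rceil$ times in every codeword tuple. Lemma 4(i) now gives a sequence, good at rate $R$, that serves all of $\mathcal K$ and in which every $J_\phi$ is rigid.

**Lemma 6.** If $A\ge Nr^2\alpha^{-r^N}$, then every $E\subseteq\mathcal K$ with $|E|\ge\alpha|\mathcal K|$ contains some $J_\phi$.

*Proof.* This is Erdős's box argument [19]. Choose all values $\phi_\nu(a)$ independently and uniformly from $[A]$. Applying Jensen's inequality in each of the $N$ coordinates shows that $\prod_\nu\phi_\nu([r])\subseteq E$ with probability at least $\alpha^{r^N}$. The probability that some $\phi_\nu$ is not injective is less than $Nr^2/A$. So for some choice of injections the product lies in $E$, and the product contains $J_\phi$. ∎

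### H. Sending the seed

This is the only step that uses non-overwritability.

**Lemma 7.** Suppose that $W$ is not overwritable and $C>0$, and fix $K$. There are headers for the $K$ seeds and a header decoder with the following properties as the header length grows. Without attack, the error probability tends to zero. Under any attack, with probability $1-o(1)$ uniformly in the attack, the random tampering makes at most $|\mathcal X|$ seeds decode to another seed.

*Proof.* By compactness, there are $\eta>0$ and letters $x_0,x_1,x^*$ with two properties. First, $W_0(\cdot|x_0)$ and $W_0(\cdot|x_1)$ are at distance at least $3\eta$. Second, for every $\mu$ there is an $x$ for which $\sum_v\mu(v)W(\cdot|x,v)$ is at distance at least $3\eta$ from $W_0(\cdot|x^*)$.

The header has one long segment for each $z\in\mathcal X^K$, in which seed $k$ repeats the letter $z_k$. Bob outputs $k$ if, in every segment $z$, the output type is within $\eta$ of $W_0(\cdot|z_k)$. At most one seed qualifies, and he rejects if none does. Reliability follows from the law of large numbers.

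Let $\mu_z$ be the type of Eve's input in segment $z$. With probability $1-o(1)$, for all $z$ and $x$, the type of the values $F_t(x)$ in segment $z$ is within $\eta$ of $\sum_v\mu_z(v)W(\cdot|x,v)$. Assume that this holds.

Suppose that two seeds $k_1,k_2$ are misdecoded to different targets $t_1,t_2$. If $t_1\notin\{k_1,k_2\}$, consider the segment in which $t_1$ sends $x_1$ and all other seeds send $x_0$. There $k_1$ and $k_2$ produce the same output, whose type would be within $\eta$ of both $W_0(\cdot|x_0)$ and $W_0(\cdot|x_1)$. This is impossible. So $t_1=k_2$, and likewise $t_2=k_1$.

Thus any two misdecoded seeds either share a target or are exchanged. If two are exchanged, there can be no third, because its target would have to equal both of theirs. Otherwise all have one target $t$. If there were $|\mathcal X|$ of them, take a segment $z$ in which $t$ sends $x^*$ and these seeds between them send every letter. Then $\sum_v\mu_z(v)W(\cdot|x,v)$ would be within $2\eta$ of $W_0(\cdot|x^*)$ for every $x$, a contradiction.

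The number of misdecoded seeds is therefore at most $\max\{2,|\mathcal X|-1\}\le|\mathcal X|$. ∎

*Proof of Theorem 2(a).* Let $A$ be the least power of two such that
$$A\ge\max\big\{Nr^2(2/\epsilon)^{r^N},\ 2|\mathcal X|/\epsilon\big\},$$
and put $K=A^N$. Then $\kappa=N\log A\le c(W)\log(1/\epsilon)$, and $K$ does not depend on the rate.

For any $R<C$, Alice sends the header of Lemma 7, of length growing as $o(n)$, followed by her codeword from Section VI-G. Bob decodes the header and then applies the decoder that it names. We have $\epsilon_1\to0$.

For a seed to produce a wrong message, either its header must be misdecoded, or its own decoder must output a wrong message. With probability $1-o(1)$ there are at most $|\mathcal X|$ seeds of the first kind. The seeds of the second kind contain no $J_\phi$, so by Lemma 6 there are fewer than $\epsilon K/2$ of them. Hence
$$\epsilon_2\le\frac{|\mathcal X|}K+\frac\epsilon2+o(1)\le\epsilon+o(1).\qquad∎$$

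## VII. Discussion

The randomization in [1] can be reduced from linear in the block length to a constant, on every channel that is not overwritable. The rate is still $C$, and the forgery probability is any fixed $\epsilon>0$. On I-overwritable channels, the dependence of that constant on $\epsilon$ has the best possible order.

On the adder, the boundary lies between two seeds and three. A rigid pair is a tri-colored sum-free set, so its rate is limited by the cap-set bound. With three seeds, one can carry new data while the other two check each other, and the limit disappears.

Our constant $c(W)$ is very large, and the codes are not efficient. For the noiseless adder, Theorem 3 shows that $\lceil\log(1/\epsilon)\rceil+1$ coins suffice at capacity. We have not determined whether $(1+o(1))\log(1/\epsilon)$ coins suffice on every channel that is not overwritable.
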